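# The Minimax Order of the Utility Loss under Short-Term Temporal Fairness in NOMA Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold based strategies (TBSs) are known to be optimal for non-orthogonal multiple access (NOMA) scheduling when temporal fairness is required only in the limit. This paper proves a finite-window form of that result. There are $n$ users with feasible lower and upper temporal demands, and a window of $s$ time-slots. The performance values lie in $[0,1]$ and are i.i.d., or merely exchangeable, over time. Their law is unknown and otherwise arbitrary. A randomized scheduler built from TBSs is shown to lose at most $21\sqrt{n/s}$ in expected utility per slot. If every nonempty set of at most $N_{max}$ users can be activated, the scheduler meets all demands with probability one, up to rounding them to whole slots. For an arbitrary family of such sets, it meets them to within $2N_{max}$ slots. The loss bound does not depend on $N_{max}$, the number of sets or the demands, and equality demands are allowed. When all such sets can be activated, the order $\sqrt{n/s}$ is the best possible in the worst case for every $n\ge2$, every $N_{max}$ and every $s\ge\max\{n,s_0\}$, where $s_0$ is an absolute constant, even if the law is known. The method also gives regret at most $22\sqrt{ns}$ for random-order online packing with $n$ resources, $s$ requests, rewards in $[0,1]$, and arbitrary budgets and item sizes. Computational efficiency is not claimed.

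## I. Introduction

A base station that uses NOMA can serve several users in one time-slot. Its scheduler observes the channels and activates one admissible set of users, called a *virtual user*. Always activating the best set may starve some users. Temporal fairness prevents this by bounding, from below and from above, the fraction of slots that each user receives.

Liu, Chong and Shroff [2] showed that when one user is served at a time, it is optimal to add a constant to each user's performance value and serve the user with the largest sum. Shahsavari, Shirani and Erkip [1] extended this to NOMA. Their main theorem states that for bounded, jointly continuous, i.i.d. performance vectors and feasible demands, some TBS is optimal and every optimal strategy is equivalent to a TBS. The thresholds depend on the channel statistics, and fairness is guaranteed only in the limit. They asked whether a variant of a TBS can be nearly optimal when the demands must hold in a finite window.

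Short-term fairness was studied for single-user scheduling in [3], for NOMA in [4], and for full-duplex systems in [5]. The closest result is [4, Theorem 4]. It starts from the optimal long-term thresholds and excludes virtual users that would make the demands unattainable. With $m$ virtual users, its guarantee is a fraction $1-m/(4s\epsilon^2)$ of the long-term optimum, where $\epsilon$ is at most the distance from the optimal temporal shares to the nearest demand. This gives no rate once a demand is binding. The rate at which the thresholds can be estimated was studied in [6], under long-term fairness.

The problem is also a case of online resource allocation, where thresholds are dual prices that can be learned from earlier requests [7], [8]. For upper bounds alone, the competitive ratio in [9] is optimal when every budget is large compared with a single request. In that regime it can be stronger than the bound proved here. Dual descent has regret of order $\sqrt s$, up to logarithms, with a coefficient that grows as the smallest per-slot budget shrinks [10], [11]. Two-sided constraints are met with high probability in [12], given a positive feasibility margin. Equality constraints are treated in [13] under an assumption on the Lagrange multipliers, with violation of order $\sqrt s$. Faster rates are possible for sufficiently regular laws, with constants that depend on the instance [14]. We know of no earlier bound that is uniform over the demands, the virtual users and the law, and that has the optimal order in both $n$ and $s$.

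In this work, we prove such a bound. Section IV shows that a scheduler with no statistical knowledge can meet the demands in a window of length $s$, up to the rounding allowance stated in the abstract, while losing at most $21\sqrt{n/s}$ in expectation. The performance values need only be exchangeable and lie in $[0,1]$. We give a matching converse for homogeneous systems, and we recover the main theorem of [1] by letting the window grow. Section V contains the construction. The scheduler solves the problem on past slots with a randomly perturbed target. It then replaces past slots by new ones, one at a time, through Metropolis steps that leave the thresholds unchanged. Section VI applies the construction to online packing.

Several ingredients are borrowed. Learning prices in phases of doubling length is from [8]. The random target is drawn by the exponential mechanism [15]. The estimate of its cost parallels a lemma of Kalai and Vempala [16], and the passage from stability to out-of-sample performance is in the spirit of [17]. Smirnov and Vershynin [18] use a Metropolis rule to confine a symmetric random walk to a convex body. Ties are removed by perturbation, as in [1, Section VI]. The new elements are the exchange of samples at fixed thresholds and the overlap bound of Lemma 2, which does not depend on the shape of the constraints.

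## II. Notation

We write $[n]=\{1,\dots,n\}$, and $\langle\cdot,\cdot\rangle$ is the Euclidean inner product. Sums and multiples of subsets of $\mathbb R^n$ are Minkowski sums and dilations. For a convex set $\mathcal K$ and $a,b\ge0$, we have $a\mathcal K+b\mathcal K=(a+b)\mathcal K$. If also $0\in\mathcal K$ and $a\le b$, then $a\mathcal K\subseteq b\mathcal K$. For a finite set $S$ of labelled objects, $S+g$ and $S-f$ denote insertion and deletion.

## III. System Model

There are $n$ users $u_1,\dots,u_n$, and exactly one virtual user is activated in each slot.

**Definition 1 (Scheduling Setup).** A setup consists of virtual users $\mathcal V_1,\dots,\mathcal V_m$, which are sets of at most $N_{max}$ users, and a demand box $\mathcal B=\prod_{i\in[n]}[\underline w_i,\overline w_i]$. Let $a_j\in\{0,1\}^n$ be the incidence vector of $\mathcal V_j$, and let $\mathcal W=\operatorname{conv}\{a_1,\dots,a_m\}$. The setup is *feasible* if $\mathcal W\cap\mathcal B\neq\emptyset$. It is *homogeneous* if the virtual users are all the nonempty sets of at most $N_{max}$ users, as in [1].

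**Definition 2 (Performance Vector).** Activating $\mathcal V_j$ in slot $t$ yields $R_{j,t}\in[0,1]$. The vectors $R_t=(R_{j,t})_{j\in[m]}$, $t\in[s]$, are exchangeable: their joint law is invariant under permutations of the slots.

This covers i.i.d. vectors with a continuous, discrete or mixed law. It also covers any fixed list of vectors presented in random order. For values in $[-M,M]$, the losses below are multiplied by $2M$.

**Definition 3 (Scheduler).** A scheduler $Q$ chooses $Q_t\in[m]$ using $R_1,\dots,R_t$ and private randomness. Its activation counts and its utility are
$$N_i=\sum_{t\le s}\mathbb 1\{u_i\in\mathcal V_{Q_t}\},\qquad U_s^Q=\frac1s\sum_{t\le s}R_{Q_t,t}.$$
It is *fair* if $s\underline w_i\le N_i\le s\overline w_i$ for all $i$, with probability one.

**Definition 4 (Optimal Utilities).** The *hindsight utility* $H_s$ is the maximum of $\frac1s\sum_{t,j}x_{j,t}R_{j,t}$ over probability vectors $x_1,\dots,x_s$ on $[m]$ such that $\frac1s\sum_{t,j}x_{j,t}a_j\in\mathcal B$. In the i.i.d. case, the *long-term optimum* $U^*$ is the supremum of $\mathbb E\sum_jx_j(R_1)R_{j,1}$ over measurable maps $x$ into probability vectors such that $\mathbb E\sum_jx_j(R_1)a_j\in\mathcal B$.

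A fair scheduler has $U_s^Q\le H_s$. In the i.i.d. case $\mathbb EH_s\le U^*$, because a hindsight solution yields the admissible rule $x(\cdot)=\frac1s\sum_t\mathbb E[x_t\mid R_t=\cdot\,]$. Corollary 1 confirms that $U^*$ is the optimal utility under long-term fairness.

## IV. Existence of Order-Optimal Threshold Based Schedulers

### A. Optimal Scheduling in a Finite Window

The TBS with threshold vector $\lambda\in\mathbb R^n$ activates a virtual user that maximizes the scheduling measure $R_{j,t}+\langle\lambda,a_j\rangle$.

**Theorem 1.** *For every feasible setup and every $s\ge1$, there is a randomized scheduler $Q$, depending only on the setup and on $s$, with the following properties under every exchangeable law of performance vectors in $[0,1]^m$.*

*(a) With probability one, $s\underline w_i-2N_{max}\le N_i\le s\overline w_i+2N_{max}$ for all $i$. If the setup is homogeneous, then with probability one*
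$$\lfloor s\underline w_i\rfloor\le N_i\le\lceil s\overline w_i\rceil,\qquad i\in[n].$$

*(b) We have $\mathbb EU_s^Q\ge\mathbb EH_s-21\sqrt{n/s}$. In the i.i.d. case,*
$$\mathbb EU_s^Q\ge U^*-21\sqrt{n/s}.$$

*(c) The scheduler uses at most $\log_2(2s)$ threshold vectors. Outside a set of slots of expected size at most $21\sqrt{ns}$, it makes the decision of the TBS with the current threshold vector, applied to performance values perturbed by at most $1/(2s)$.*

The proof has three steps:

- The demands are rewritten as the requirement that $s$ vectors, chosen online from a polytope, sum to zero.
- In each phase, an exchange process follows one TBS in most slots. It keeps the accumulated imbalance in a set from which it can be cancelled.
- The last $O(\sqrt{ns})$ slots cancel the imbalance of all phases.

The complete proof is in the Appendix.

**Remark 1.** Suppose that the setup is homogeneous and that some fair schedule of length $s$ exists. Apply Theorem 1 to the demands $\lceil s\underline w_i\rceil/s$ and $\lfloor s\overline w_i\rfloor/s$. The resulting scheduler is fair, and in expectation it is within $21\sqrt{n/s}$ of the best fair schedule chosen in hindsight.

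**Theorem 2.** *There are absolute constants $c>0$ and $s_0$ with the following property. For all $n\ge2$, $N_{max}\in[n]$ and $s\ge s_0$, there are a feasible homogeneous setup, in which all $s\underline w_i$ and $s\overline w_i$ are integers, and a jointly continuous i.i.d. law on $[0,1]^m$, such that every fair scheduler satisfies*
$$\mathbb EU_s^Q\le\mathbb EH_s-c\min\{1,\sqrt{n/s}\}.$$
*This holds even if the scheduler knows the law.*

Consider homogeneous systems with $n\ge2$ and $s\ge s_0$ whose demands are whole numbers of slots. By the two theorems, the worst-case loss of the best fair scheduler is $\Theta(\min\{1,\sqrt{n/s}\})$, against either $\mathbb EH_s$ or $U^*$. The order is the same for $N_{max}=1$ as for $N_{max}=n$, although the number of virtual users grows from $n$ to $2^n-1$.

Following [6], call a strategy *long-term fair* if, almost surely, every limit point of its vector of temporal shares lies in $\mathcal B$. The next corollary recovers the main theorem of [1] in this formulation.

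**Corollary 1.** *Consider a feasible setup with i.i.d. performance vectors in $[0,1]^m$. Every long-term fair strategy has $\limsup_TU_T^Q\le U^*$ almost surely. One such strategy, which does not depend on the law, has $U_T^Q\to U^*$ almost surely. If the law has a density, then some TBS is long-term fair and attains $U^*$, and every long-term fair strategy that attains $U^*$ agrees with it in a fraction of slots tending to one.*

### B. Heterogeneous Setups

For a general family of virtual users, some allowance in Theorem 1(a) is necessary.

**Example 1.** Let $k\ge2$, $b=2^{k-1}-1$ and $s=(k+2)b$. Take users $\alpha_i,\beta_i$ for $i\in[k]$ and $\gamma_i$ for $i\in[k-1]$, each demanding exactly $b$ slots. Add one unconstrained user, so that $n=3k$. The virtual users are the unconstrained user alone and the sets
$$\{\alpha_i,\gamma_i\},\qquad\{\beta_i,\gamma_i\},\qquad\{\alpha_i,\beta_i,\gamma_{i-1}\},\qquad i\in[k],$$
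with $\gamma_0$ and $\gamma_k$ omitted. The set $\{\alpha_k\}$ always has performance $1$, and all others have performance $0$.

Suppose the three sets are activated $x_i$, $x_i'$ and $y_i$ times. The demands read $x_i+y_i=x_i'+y_i=b$ and $x_i+x_i'+y_{i+1}=b$. Hence $x_k=2^{k-1}x_1\le b$. Fair schedules exist, but all of them have $x_k=0$ and utility zero. The fractional solution with $x_k=b$ uses $kb+\sum_ix_i\le s$ slots. Thus $U^*\ge1/(k+2)$, whereas $\sqrt{n/s}$ is exponentially small in $k$.

## V. Construction of the Scheduler

### A. An Online Allocation Problem

Let $\mathcal K\subset\mathbb R^n$ be a polytope containing $0$. For scheduling, we will take $\mathcal K=\mathcal W-\mathcal B$.

**Definition 5 (Request).** A request $f$ is a finite list of options $(R_{f,j},v_{f,j})\in[0,1]\times\mathcal K$ whose vectors $v_{f,j}$ have convex hull $\mathcal K$. For a set $S$ of labelled requests and $y\in|S|\mathcal K$, let
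$$G_S(y)=\max\Big\{\sum_{f\in S}\sum_jx_{f,j}R_{f,j}:\ \sum_{f\in S}\sum_jx_{f,j}v_{f,j}=y\Big\},$$
where each $x_f$ is a probability vector.

**Definition 6 (Benchmark).** Let $\mathcal N$ be the set of requests in an exchangeable sequence of length $s$. The number $u=\mathbb EG_{\mathcal N}(0)/s$ is a benchmark. If the requests are i.i.d., so is the expected reward of any randomized rule that picks one option from a single request and whose chosen vector has mean zero.

An online procedure outputs a vector $x_t$ in slot $t$ in one of two ways. It may *select* an option of the current request, output its vector and earn its reward. It may instead *fall back*, in which case it earns nothing and outputs a vertex of $\mathcal K$ or the vector of an option seen earlier.

**Theorem 3.** *There are an integer $0\le\rho\le s$ and a randomized online procedure for slots $1,\dots,s-\rho$, both depending only on $\mathcal K$ and $s$, such that for every exchangeable sequence of $s$ requests:*

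*(i) $-\sum_{t\le s-\rho}x_t\in\rho\mathcal K$ with probability one;*

*(ii) the expected reward is at least $su-21\sqrt{ns}$ for every benchmark $u$;*

*(iii) the expected number of slots in $[s]$ without a selection is at most $21\sqrt{ns}$.*

By (i), the last $\rho$ slots can bring the sum exactly to zero using points of $\mathcal K$.

### B. Thresholds and Cells

We make two reductions.

*Restriction to a face.* Let $\mathcal F$ be the face of $\mathcal K$ that has $0$ in its relative interior. Choose $\zeta$ such that $\langle\zeta,x\rangle\le0$ on $\mathcal K$, with equality exactly on $\mathcal F$. A mixture of options with mean vector zero uses only vectors in $\mathcal F$. Deleting all other options therefore changes no benchmark, and the remaining vectors of each request have convex hull $\mathcal F$. We rename $\mathcal F$ as $\mathcal K$ and identify its linear span with $\mathbb R^d$, where $d\le n$. Now $0$ is an interior point of $\mathcal K$. We assume $d\ge1$ and leave $d=0$ to the Appendix.

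*Removal of ties.* For $\lambda\in\mathbb R^d$, put
$$\varphi_f(\lambda)=\max_j\{R_{f,j}+\langle\lambda,v_{f,j}\rangle\}.$$
Call $f$ *untied* at $\lambda$ if exactly one option attains this maximum, and write $(R_f(\lambda),v_f(\lambda))$ for that option. A set of requests is in *general position* if, for every $\lambda$, at most $d$ of them are tied.

Let $\theta=1/(2s)$, and fix distinct numbers $\kappa_j\in[0,1]$. On arrival of $f$, draw an independent $\xi_f$ uniformly from $[0,\theta]$, and replace $R_{f,j}$ by $(1-\theta)R_{f,j}+\kappa_j\xi_f$. Rewards stay in $[0,1]$ and move by at most $\theta$. Exchangeability and independence are preserved.

The perturbed requests are almost surely in general position. To see this, condition on the original requests, and fix $d+1$ of them with two options in each. The vector of the $d+1$ reward differences has a density. If all these pairs tie at one $\lambda$, that vector lies in the image of a fixed linear map $\mathbb R^d\to\mathbb R^{d+1}$, which has probability zero. There are finitely many such choices. From now on, rewards are the perturbed ones.

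Since $\varphi_f(\lambda)-\max_{x\in\mathcal K}\langle\lambda,x\rangle\in[0,1]$, any two requests satisfy
$$|\varphi_f(\lambda)-\varphi_g(\lambda)|\le1\qquad\text{for all }\lambda. \tag{1}$$
This is why the size of the thresholds will play no role. Define the *cell*
$$C_S(\lambda)=\sum_{f\in S}\operatorname{conv}\{v_{f,j}:\ j\text{ attains }\varphi_f(\lambda)\}.$$
Call $y$ *regular* for $S$ if it lies in the interior of some cell.

**Lemma 1.** *For all $\lambda$ and all $y\in|S|\mathcal K$,*
$$G_S(y)\le\sum_{f\in S}\varphi_f(\lambda)-\langle\lambda,y\rangle, \tag{2}$$
*with equality if and only if $y\in C_S(\lambda)$. Almost every $y\in|S|\mathcal K$ is regular. A regular $y$ is interior to the cell of exactly one vector $\lambda_S(y)=-\nabla G_S(y)$, and $\lambda_S$ takes finitely many values. If $g\notin S$ is untied at $\lambda$, then*
$$C_{S+g}(\lambda)=C_S(\lambda)+v_g(\lambda), \tag{3}$$
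*and $G_{S+g}(y+v_g(\lambda))=G_S(y)+R_g(\lambda)$ for $y\in C_S(\lambda)$.*

### C. The Exchange Algorithm

A phase of length $\ell\ge1$ uses a pool of $\tau=\ell+d$ earlier requests. Set
$$r=\sqrt{2d\tau}\ge2,\qquad\eta=\frac dr,\qquad\delta=\frac{2d}r+\frac{2d}\tau,$$
so that $\tau\delta=r+2d$. The set $\mathcal L=\tau\mathcal K\cap(-r\mathcal K)$ has positive volume. Its points can be produced by $\tau$ requests and cancelled in $r$ slots. For $|S|=\tau$, define the probability density
$$p_S(y)=\frac{e^{\eta G_S(y)}}{Z_S}\ \text{ on }\mathcal L,\qquad Z_S=\int_{\mathcal L}e^{\eta G_S(y)}\,dy,$$
with $p_S=0$ outside $\mathcal L$.

Let $y\in\mathcal L$ be regular for $S$, and let $\lambda=\lambda_S(y)$. For $f\in S$ and $g\notin S$, put
$$\alpha(S,y,f,g)=\min\Big\{1,\ \frac{p_{S-f+g}\big(y-v_f(\lambda)+v_g(\lambda)\big)}{p_S(y)}\Big\}$$
if both $f$ and $g$ are untied at $\lambda$. Otherwise put $\alpha=0$.

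**Algorithm 1** (one phase, occupying slots $T+1,\dots,T+\ell$, where $\tau\le T\le s-\ell$).

1. Let $S$ consist of the requests of slots $1,\dots,\tau$. Draw $y$ from $p_S$, and set $\lambda=\lambda_S(y)$.
2. Let $f_1,\dots,f_\ell$ be the first $\ell$ members of $S$, in order of arrival, that are untied at $\lambda$.
3. For $i=1,\dots,\ell$, observe the request $g$ of slot $T+i$.
   - With probability $\alpha(S,y,f_i,g)$, select the option $(R_g(\lambda),v_g(\lambda))$. Replace $S$ by $S-f_i+g$ and $y$ by $y-v_{f_i}(\lambda)+v_g(\lambda)$.
   - Otherwise, fall back on $v_{f_i}(\lambda)$ and leave $(S,y)$ unchanged.

Step 2 is possible by general position. By (3), the identity $\lambda_S(y)=\lambda$ survives every exchange, so the whole phase uses one threshold vector.

For the next two lemmas, fix a set $\mathcal N$ of $s>\tau$ requests in general position. Let $S$ be a uniform $\tau$-subset of $\mathcal N$. Given $S$, independently draw $y$ from $p_S$, $f$ uniformly from $S$, and $g$ uniformly from $\mathcal N\setminus S$. Write $\lambda=\lambda_S(y)$ and $\alpha=\alpha(S,y,f,g)$.

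**Lemma 2 (Overlap).** *We have $\mathbb E\alpha\ge1-\delta$ and $\mathbb E[\alpha\varphi_f(\lambda)]=\mathbb E[\alpha\varphi_g(\lambda)]$.*

**Lemma 3 (Value of the Pool).** *We have*
$$\mathbb EG_S(y)\ge\tau\max\{G_{\mathcal N}(0)/s,\ \mathbb E\varphi_g(\lambda)\}-\tau\delta-r.$$

**Lemma 4 (One Phase).** *For exchangeable requests in general position, the outputs of Algorithm 1 satisfy $-\sum_{i\le\ell}x_{T+i}\in(r+d)\mathcal K$ with probability one. The expected number of fallbacks is at most $r+2d$. The expected reward is at least $\ell u-3r-5d$ for every benchmark $u$.*

### D. Completing the Window

The last slots must be given to actual virtual users. The next lemma is standard. It uses the rounding argument of Beck and Fiala [19] and the wrap-around rule of McNaughton [20].

**Lemma 5.** *Let $\rho\ge1$ be an integer and let $y\in\rho\mathcal W$. There is a sum $y'$ of $\rho$ incidence vectors $a_j$ with $\|y'-y\|_\infty\le2N_{max}$. In a homogeneous setup, one can arrange that $y_i'\in\{\lfloor y_i\rfloor,\lceil y_i\rceil\}$ for all $i$.*

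## VI. Online Packing with Arbitrary Budgets

Theorem 3 allows the vectors to vary from one request to the next, so it also covers constraints such as energy budgets. In online packing there are $n$ resources with a budget vector $b\in\mathbb R^n_{\ge0}$. Each of $s$ requests can be declined or served in one of finitely many ways. Each way has a reward in $[0,1]$ and a consumption in $\mathbb R^n_{\ge0}$. Let $\mathrm{OPT}$ be the value of the best feasible integral solution in hindsight.

**Corollary 2.** *There is a randomized online algorithm, knowing only $b$ and $s$, that respects all budgets with probability one and earns at least $\mathbb E\,\mathrm{OPT}-22\sqrt{ns}$ in expectation on every exchangeable sequence of such requests.*

No relation between the budgets and the consumptions is assumed. A single request may exhaust a resource.

## VII. Conclusion and Future Work

For exchangeable performance values in $[0,1]$, TBSs learned online lose $O(\sqrt{n/s})$ in expected utility per slot. They meet the demands within the window up to rounding in homogeneous systems, and up to $2N_{max}$ slots in general. For homogeneous systems, this order is optimal in the worst case.

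Algorithm 1 samples from log-concave densities and evaluates their normalizing constants. We have not analyzed its running time, and a simple rule with the same guarantee would be useful. We have also not optimized the constant $21$. Channels with memory are not covered, because the exchange step relies on exchangeability.

## Appendix

### A. Proof of Theorem 1

Take $\mathcal K=\mathcal W-\mathcal B$, which contains $0$ by feasibility. The request of slot $t$ has one option $(R_{j,t},a_j-w)$ for each $j\in[m]$ and each vertex $w$ of $\mathcal B$. These vectors have convex hull $\mathcal K$.

Every point of $\mathcal B$ is a mixture of its vertices. Hence $G_{\mathcal N}(0)=sH_s$, and in the i.i.d. case $U^*$ is the supremum of the expected reward over rules with mean vector zero.

Run the procedure of Theorem 3. Every output, selected or not, has the form $a_j-w_t$ with $w_t\in\mathcal B$, and we activate $\mathcal V_j$. Performance values are nonnegative, so (ii) gives part (b).

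By (i), there are $a\in\mathcal W$ and $w\in\mathcal B$ such that
$$\sum_{t\le s-\rho}a_{Q_t}+\rho a=\sum_{t\le s-\rho}w_t+\rho w\in s\mathcal B.$$
If $\rho\ge1$, fill the last $\rho$ slots by applying Lemma 5 to $\rho a$. This gives part (a).

For part (c), choose the distinct perturbation constants in the form $\kappa_{(j,w)}=\kappa_j'+\kappa_w''$, with nonnegative terms. A selected option maximizes perturbed reward plus $\langle\lambda,a_j-w\rangle$ among the options in the face $\mathcal F$. Let $\lambda'$ be $\lambda$ plus a large multiple of $\zeta$. With $\lambda'$ in place of $\lambda$, the same option is a maximizer among all options. The objective is a function of $j$ plus a function of $w$. Therefore $j$ maximizes
$$(1-\theta)R_{j,t}+\kappa_j'\xi_t+\langle\lambda',a_j\rangle,$$
which is a TBS decision for values perturbed by at most $\theta$. The procedure has at most $\log_2(2s)$ phases by Appendix D, and (iii) bounds the number of other slots. ∎

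### B. Proof of Theorem 2

We use many copies of a three-valued instance of the kind used by Arlotto and Gurvich [21] for the multi-secretary problem. Let $b_0$ be a large absolute integer, and let $s_0=2b_0$. Put
$$k=\min\{n-1,\lfloor s/(2b_0)\rfloor\}\ge1,\qquad b=\lfloor s/(2k)\rfloor\ge b_0.$$
All lower demands are $0$. The upper demand is $b/s$ for $i\le k$ and $1$ otherwise.

Each slot independently receives at most one type. For each $i\le k$, it is *$i$-high* with probability $b/s$ and *$i$-medium* with probability $\sqrt b/s$. These probabilities sum to at most $2kb/s\le1$. The virtual user $\{u_i\}$ has performance $1$ in an $i$-high slot and $1/2$ in an $i$-medium slot. All other values are $0$.

In hindsight, one can give each $u_i$, $i\le k$, the best $b$ slots of its two types, or all of them if there are fewer, and give the remaining slots to $u_n$. Let $\Delta_i\ge0$ be the amount by which a fair scheduler's total reward from $\{u_i\}$ falls short of this.

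Fix $i$. Let $X_1$ and $M_1$ count the $i$-high and $i$-medium slots among the first $\lfloor s/2\rfloor$ slots, and let $X_2$ and $M_2$ count them among the rest. Let $Y\le M_1$ be the number of $i$-medium slots in the first part that are given to $\{u_i\}$. Consider the events
$$E=\{|X_1-b/2|\le\sqrt b,\ \ \sqrt b/4\le M_1\le\sqrt b\},$$
$$E_+=\{X_2\ge b/2+\sqrt b\},\qquad E_-=\{X_2\le b/2-3\sqrt b,\ \ M_2\le\sqrt b\}.$$

The binomial variables $X_1,X_2$ have means within $1/4$ of $b/2$ and variances in $[b/5,b]$. By Chebyshev's inequality, $M_1/\sqrt b$ and $M_2/\sqrt b$ tend to $1/2$ in probability as $b\to\infty$, uniformly in $s\ge2b$. By the Berry–Esseen theorem, for large $b_0$ each of the three events therefore has probability at least an absolute constant $c_1>0$.

On $E\cap E_+$ there are at least $b$ high slots, so $\Delta_i\ge Y/2$. On $E\cap E_-$ there are at most $b$ high and medium slots in total, so $\Delta_i\ge(M_1-Y)/2$. The events $E_+$ and $E_-$ are disjoint and are independent of $(X_1,M_1,Y)$. Hence
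$$\mathbb E\Delta_i\ge\frac{c_1}2\,\mathbb E[M_1\mathbb 1_E]\ge\frac{c_1^2\sqrt b}8.$$
Since $b\ge s/(4k)$, the loss per slot is at least $\frac{c_1^2}{16}\sqrt{k/s}$. As $k\ge\min\{n/2,s/(4b_0)\}$, this has the required order.

Finally, replace $R_t$ by $(1-\epsilon)R_t+\epsilon\xi_t$, where the $\xi_t$ are independent and uniform on $[0,1]^m$. The new law is jointly continuous. A scheduler for it is a randomized scheduler for the old law, and the utility of every schedule changes by at most $\epsilon$. For small $\epsilon$, at least half of the loss remains. ∎

### C. Proof of Corollary 1

Run the scheduler of Theorem 1 independently on consecutive windows of lengths $1,2,3,\dots$. By time $T$ there are $O(\sqrt T)$ complete windows and one partial window of length $O(\sqrt T)$. By part (a), the strategy is long-term fair.

The total reward of window $k$ lies in $[0,k]$ and has mean at least $kU^*-21\sqrt{nk}$. These totals are independent. Kolmogorov's strong law, with normalizing sequence $k^2$, gives $\liminf_TU_T^Q\ge U^*$ almost surely.

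The rest is the Lagrangian argument of [1], [2]. Use the unperturbed requests of Appendix A, restricted to $\mathcal F$. Let $V(y)$ be the supremum of the expected reward over rules with mean vector $y\in\mathcal F$. This function is concave, $V(0)=U^*$, and $0$ is in the relative interior of $\mathcal F$. Hence some $\lambda$ satisfies $V(y)+\langle\lambda,y\rangle\le U^*$ on $\mathcal F$. Applying this to a rule that attains $\varphi_f(\lambda)$ gives $\mathbb E\varphi_f(\lambda)\le U^*$. Adding a large multiple of $\zeta$ to $\lambda$, we obtain $\lambda^*$ with
$$\mathbb E\max_j\{R_{j,1}+\langle\lambda^*,a_j\rangle\}-\min_{w\in\mathcal B}\langle\lambda^*,w\rangle\le U^*.$$

For a long-term fair strategy, let $D_t\ge0$ be the largest scheduling measure under $\lambda^*$ in slot $t$ minus that of the activated virtual user. The strong law and the last display give
$$\limsup_T\Big(U_T^Q+\frac1T\sum_{t\le T}D_t\Big)\le U^*\qquad\text{almost surely}.$$
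This proves the upper bound. It also shows that the average of $D_t$ tends to zero for every such strategy that attains $U^*$.

If the law has a density, the gap $\Gamma_t$ between the two largest measures is almost surely positive. For each $\epsilon>0$, the indicator of disagreement with the TBS for $\lambda^*$ is at most $D_t/\epsilon+\mathbb 1\{\Gamma_t\le\epsilon\}$. Averaging and letting $\epsilon\to0$ shows that the fraction of disagreements tends to zero. Applied to the strategy constructed above, this shows that the TBS is itself long-term fair and attains $U^*$. ∎

### D. Proof of Theorem 3

Make the reductions of Section V-B. The perturbation lowers $su$ by at most $1/2$ and overstates the earned reward by at most $1/2$.

If $d=0$, take $\rho=0$ and always select the best remaining option, which is a single phase with $\lambda=0$. If $s<400d$, take $\rho=s$. All claims then hold because $s<20\sqrt{ns}$.

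Now assume $s\ge400d\ge400$. Put $q=\sqrt{ds}$ and $\rho=\lceil5q\rceil$. Then $d\le q/20$, $20\le q\le s/20$, and $s-\rho>2d$.

*The first $2d$ slots.* By Carathéodory's theorem, $0=\sum_{i=0}^d\beta_iv^i$ is a convex combination of vertices of $\mathcal K$. Since $\sum_i\lfloor3d\beta_i\rfloor\ge2d$, there are integers $0\le n_i\le3d\beta_i$ with sum $2d$. Fall back on $v^i$ in $n_i$ slots. The negative of the total output is
$$\sum_i(3d\beta_i-n_i)v^i\in d\mathcal K.$$

*The phases.* Phase $k=1,\dots,J$ starts after $(2^{k-1}+1)d$ slots and has length $\ell_k=2^{k-1}d$, except that the last phase is shortened to end at slot $s-\rho$. Each phase runs Algorithm 1 with fresh randomness and its own parameters $\tau_k=\ell_k+d$ and $r_k$.

Since $s/d\ge400$, we have $J\le\log_2(2s/d)\le\frac12\sqrt{s/d}$, and so $Jd\le q/2$. With $x=2^{J-1}d$, we have $x+\ell_J\le s$. By the Cauchy–Schwarz inequality,
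$$\sum_k\sqrt{\ell_k}\le(1+\sqrt2)\sqrt x+\sqrt{\ell_J}\le2.62\sqrt s.$$
Consequently,
$$\sum_kr_k\le\sqrt2\sum_k\big(\sqrt{d\ell_k}+d\big)\le4.42\,q.$$

We now apply Lemma 4 to each phase. Claim (i) follows from
$$d+\sum_k(r_k+d)\le4.97\,q\le\rho.$$
Benchmarks are at most $1$. The expected shortfall from $su$, including the perturbation, is therefore at most
$$1+\rho+2d+\sum_k(3r_k+5d)\le2+(5+0.1+13.26+2.5)\,q\le21q.$$
The expected number of slots without a selection is at most $\rho+2d+\sum_k(r_k+2d)\le11q$. Since $q\le\sqrt{ns}$, claims (ii) and (iii) follow. ∎

### E. Proof of Lemma 1

A feasible mixture with total vector $y$ has reward
$$\sum_{f,j}x_{f,j}\big(R_{f,j}+\langle\lambda,v_{f,j}\rangle\big)-\langle\lambda,y\rangle.$$
This gives (2). Equality holds exactly when some feasible mixture uses only maximizing options, that is, when $y\in C_S(\lambda)$.

By linear programming duality, every $y\in|S|\mathcal K$ gives equality for some $\lambda$. Moreover, $G_S$ is concave and piecewise affine, with finitely many pieces. If $y$ is interior to $C_S(\lambda)$, then $G_S$ is affine near $y$ with gradient $-\lambda$. So $\lambda$ is unique and belongs to a finite set.

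Conversely, almost every $y$ has an open neighborhood on which $G_S$ is affine, say with gradient $-\lambda$. An affine majorant (2) that touches $G_S$ in this neighborhood must have the same gradient. Hence the neighborhood lies in $C_S(\lambda)$, and $y$ is regular.

Equation (3) follows from the definition of a cell. The last claim follows from the equality case of (2). ∎

### F. Proof of Lemma 2

*Step 1: a symmetric representation.* Let $A=S+g$. Then $A$ is a uniform $(\tau+1)$-subset of $\mathcal N$, and $(f,g)$ is a uniform ordered pair of distinct members of $A$.

Fix $(A,f,g)$. By (3), the map $y\mapsto z=y+v_g(\lambda_S(y))$ is a bijection from the regular points for $S$ at whose threshold $g$ is untied onto the regular points for $A$ at whose threshold $g$ is untied. It is a translation on each of finitely many open sets, so it preserves volume. Also $\lambda_A(z)=\lambda_S(y)$. For any function $\psi$, it follows that
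$$\mathbb E[\alpha\,\psi(\lambda,f,g)]=\mathbb E_{A,f,g}\int\mu_{A,f,g}(z)\,\psi(\lambda_A(z),f,g)\,dz. \tag{4}$$
Here
$$\mu_{A,f,g}(z)=\min\big\{p_{A-g}(z-v_g(\lambda)),\ p_{A-f}(z-v_f(\lambda))\big\}$$
if $z$ is regular for $A$ and both $f$ and $g$ are untied at $\lambda=\lambda_A(z)$, and $\mu_{A,f,g}(z)=0$ otherwise. This function is symmetric in $f$ and $g$, which proves the second claim.

*Step 2: comparison of normalizing constants.* Let
$$\mathcal L^+=(\tau+1)\mathcal K\cap\big(-(r-1)\mathcal K\big),\qquad Z_A^+=\int_{\mathcal L^+}e^{\eta G_A(z)}\,dz.$$
If $y\in\mathcal L$, then $v=-y/r\in\mathcal K$, and
$$(1-1/r)y=y+v=-(r-1)v\in\mathcal L^+.$$
Any request $h\in A$ can realize $v$ by a mixture with nonnegative reward. Thus $G_A((1-1/r)y)\ge G_{A-h}(y)$. Integrating over $\mathcal L$ gives
$$Z_A^+\ge(1-1/r)^dZ_{A-h}\qquad\text{for every }h\in A. \tag{5}$$

*Step 3: a common lower bound.* Let $z\in\mathcal L^+$ be regular for $A$, and let $h\in A$ be untied at $\lambda=\lambda_A(z)$. By (3), $z-v_h(\lambda)\in C_{A-h}(\lambda)\subseteq\tau\mathcal K$. Also,
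$$z-v_h(\lambda)\in-(r-1)\mathcal K-\mathcal K=-r\mathcal K.$$
So this point lies in $\mathcal L$. By Lemma 1, $G_{A-h}(z-v_h(\lambda))\ge G_A(z)-1$. Together with (5), this yields
$$p_{A-h}(z-v_h(\lambda))\ge e^{-\eta}(1-1/r)^d\,\frac{e^{\eta G_A(z)}}{Z_A^+}.$$

The right side does not depend on $h$, and its last factor is a probability density on $\mathcal L^+$. For fixed $A$ and $z$, general position shows that $f$ and $g$ are both untied with probability at least $1-2d/(\tau+1)$. Taking $\psi=1$ in (4), we obtain
$$\mathbb E\alpha\ge e^{-\eta}\Big(1-\frac1r\Big)^d\max\Big\{0,\,1-\frac{2d}{\tau+1}\Big\}\ge1-\eta-\frac dr-\frac{2d}\tau=1-\delta.\qquad∎$$

### G. Proof of Lemma 3

By Lemma 2 and (1),
$$\mathbb E\varphi_g(\lambda)-\mathbb E\varphi_f(\lambda)=\mathbb E\big[(1-\alpha)(\varphi_g(\lambda)-\varphi_f(\lambda))\big]\le\delta. \tag{6}$$
Apply (2) to $\mathcal N$ at the point $0$, with the random vector $\lambda$, and take expectations:
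$$G_{\mathcal N}(0)\le\tau\,\mathbb E\varphi_f(\lambda)+(s-\tau)\,\mathbb E\varphi_g(\lambda)\le s\big(\mathbb E\varphi_f(\lambda)+\delta\big). \tag{7}$$

Next fix $S$. For $0\le\epsilon<1$ we have $(1-\epsilon)\mathcal L\subseteq\mathcal L$, and therefore
$$(1-\epsilon)^d\int_{\mathcal L}e^{\eta G_S((1-\epsilon)y)}\,dy\le Z_S,$$
with equality at $\epsilon=0$. The function $G_S$ is Lipschitz and has gradient $-\lambda_S(y)$ almost everywhere. By dominated convergence, we may take the right derivative at $\epsilon=0$. This gives
$$\int\langle\lambda_S(y),y\rangle\,p_S(y)\,dy\le d/\eta=r.$$
The equality case of (2) now shows that $\mathbb EG_S(y)\ge\tau\,\mathbb E\varphi_f(\lambda)-r$. Combining this with (6) and (7) proves the lemma. ∎

### H. Proof of Lemma 4

An exchangeable sequence keeps its law when it is rearranged by an independent uniform permutation. We may therefore fix $\mathcal N$, let the arrival order be a uniform bijection $\sigma:[s]\to\mathcal N$, and average over $\mathcal N$ at the end.

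*Stationarity.* A state is a pair $(\sigma,y)$ with $y$ regular for $S=\sigma([\tau])$. With respect to the product of counting measure and volume, the initial state has density $\pi(\sigma,y)=p_S(y)/s!$.

For a state, let $\lambda=\lambda_S(y)$, and let $t_1<\dots<t_\ell$ be the first $\ell$ positions in $[\tau]$ that hold untied requests. Let $\Omega_i$ be the set of states in which $\sigma(T+i)$ is untied. On $\Omega_i$, let $\Phi_i$ exchange the entries of $\sigma$ at $t_i$ and $T+i$, and replace $y$ by
$$y-v_{\sigma(t_i)}(\lambda)+v_{\sigma(T+i)}(\lambda).$$
By (3), the image is a state with the same $\lambda$ and the same positions $t_1,\dots,t_\ell$. Hence $\Phi_i$ is an involution of $\Omega_i$. It translates the interior of one cell onto the interior of another, so it preserves the reference measure.

Consider the step that applies $\Phi_i$ with probability $\alpha_i=\min\{1,\pi\circ\Phi_i/\pi\}$ on $\Omega_i$, and otherwise does nothing. On $\Omega_i$, the function $\pi\alpha_i=\min\{\pi,\pi\circ\Phi_i\}$ is invariant under $\Phi_i$. The density after the step is therefore
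$$\pi(1-\alpha_i)+(\pi\alpha_i)\circ\Phi_i=\pi$$
on $\Omega_i$, and it is unchanged elsewhere.

Steps $1,\dots,i-1$ touch neither position $t_i$ nor position $T+i$. Before step $i$, these positions still hold $f_i$ and the request that actually arrives in slot $T+i$. So step $i$ is exactly iteration $i$ of Algorithm 1. It follows that the state has density $\pi$ after every iteration.

*Fallbacks.* Under $\pi$, given $(S,y)$, the order $\sigma$ is uniform subject to $\sigma([\tau])=S$. Thus $\sigma(t_i)$ is uniform among the untied members of $S$, and $\sigma(T+i)$ is independently uniform outside $S$. Since $\alpha(S,y,f,g)=0$ for tied $f$, its average over the untied members is at least its average over all of $S$. By Lemma 2, each iteration falls back with probability at most $\delta$. The number $F$ of fallbacks therefore satisfies
$$\mathbb EF\le\ell\delta\le r+2d.$$

*Balance.* Let $(S',y')$ be the final pool and target. In both branches of the algorithm, $x_{T+i}=v_h(\lambda)$, where $h$ is the request that finally occupies position $t_i$. The pool has $d$ other positions, so
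$$y'\in C_{S'}(\lambda)\subseteq\sum_{i\le\ell}x_{T+i}+d\mathcal K.$$
Almost surely $y'\in\mathcal L\subseteq-r\mathcal K$. Hence $-\sum_ix_{T+i}\in(r+d)\mathcal K$.

*Reward.* Since $y'\in C_{S'}(\lambda)$, the value $G_{S'}(y')$ is attained by a mixture that uses only options maximizing at $\lambda$. For each of the $\ell-F$ requests that entered the pool, this mixture uses the option that the algorithm selected. The other $d+F$ requests contribute at most $1$ each. The reward of the phase is thus at least $G_{S'}(y')-d-F$. By stationarity, $(S',y')$ has the law of the initial pair, so Lemma 3 applies to it.

Now average over $\mathcal N$. We claim that
$$\mathbb EG_{S'}(y')\ge\tau u-\tau\delta-r$$
for every benchmark $u$. For $u=\mathbb EG_{\mathcal N}(0)/s$, this is immediate from Lemma 3. For i.i.d. requests, take $g$ in Lemma 3 to be the request that arrives in slot $\tau+1$. Unconditionally, it is independent of $\lambda$. For each fixed $\lambda'$, a rule with mean vector zero and expected reward $u$ shows that $\mathbb E\varphi_g(\lambda')\ge u$. Hence $\mathbb E\varphi_g(\lambda)\ge u$, and the claim follows.

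Since $u\ge0$ and $\tau\delta=r+2d$, the expected reward is at least
$$\tau u-2\tau\delta-r-d\ge\ell u-3r-5d.\qquad∎$$

### I. Proof of Lemma 5

Write $y=\sum_j\beta_ja_j$ with $\beta_j\ge0$ and $\sum_j\beta_j=\rho$. Call $j$ *floating* if $\beta_j$ is not an integer. Call a user *heavy* if it belongs to more than $2N_{max}$ floating virtual users.

If $k\ge1$ indices float, then $k\ge2$, because $\rho$ is an integer. Fewer than $k/2$ users are heavy. Preserving $\sum_j\beta_j$ and the counts of the heavy users therefore imposes fewer than $k$ linear equations on the floating weights. Move these weights in a nonzero direction that satisfies the equations until one of them becomes an integer, and repeat. Each weight stays between its original floor and ceiling. A user's count changes only after the user stops being heavy, and then by at most $2N_{max}$ in total.

In a homogeneous setup, $0\le y_i\le\rho$ and $\rho\le\sum_iy_i\le N_{max}\rho$. Set
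$$y_i'=\lfloor y_1+\dots+y_i\rfloor-\lfloor y_1+\dots+y_{i-1}\rfloor\in\{\lfloor y_i\rfloor,\lceil y_i\rceil\}.$$
The vector $y'$ satisfies the same inequalities. List $y_1'$ copies of $u_1$, then $y_2'$ copies of $u_2$, and so on, and deal this list cyclically into $\rho$ slots. Each slot receives between $1$ and $N_{max}$ users, all distinct. ∎

### J. Proof of Corollary 2

Let $\mathcal D=\prod_i[0,b_i]$. Delete the options whose consumption lies outside $\mathcal D$, since no feasible solution uses them. Add every vertex of $\mathcal D$ as an artificial option with reward $0$, and subtract $b/s$ from all consumptions. This gives requests for the polytope $\mathcal K=\mathcal D-b/s$, which contains $0$.

In an optimal hindsight solution, replace the decision for one request by a mixture of artificial options that brings the total consumption to exactly $b$. This shows that $G_{\mathcal N}(0)\ge\mathrm{OPT}-1$.

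Run the procedure of Theorem 3. Serve a request when a genuine option is selected, and decline it otherwise. By (i), the total consumption is coordinatewise at most
$$\sum_{t\le s-\rho}(x_t+b/s)\in b-\rho\mathcal D,$$
and hence at most $b$. By (ii), the expected reward is at least $\mathbb E\,\mathrm{OPT}-1-21\sqrt{ns}$. ∎
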